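\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{One Lyapunov Equation Shows That Policy-Gradient Avoids\\ Saddle Equilibria in Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

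\begin{abstract}
We give a short, self-contained proof of the theorem of Mazumdar, Ratliff, Jordan, and Sastry that policy-gradient almost surely avoids a saddle Nash equilibrium of an $N$--player linear quadratic game. One linear matrix equation yields a quadratic form that restricts the difference of any two runs converging to the equilibrium. Fubini's theorem then shows that such runs start in a null set. The proof uses no invariant manifold, no splitting into stable and unstable subspaces, and no inverse or implicit function theorem. It covers every stabilizing initialization and every common step size. It also covers unequal step sizes whenever the linearized update is unstable. We show by an exact example that this last condition, which the original proof takes for granted, cannot be dropped. The same family of examples gives a two-player counterexample to local convergence that can be checked by hand.
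\end{abstract}

\section{Introduction}

Linear quadratic (LQ) games are a standard test case for multi-agent reinforcement learning. With a single player, policy-gradient finds the optimal controller even though the cost is not convex \citep{fazel}. With several players it can fail. The main theorem of \citet[Section~4]{mrjs} states that if a Nash equilibrium is a saddle point of the gradient dynamics, then the nearby initializations that converge to it have measure zero. Games with such equilibria were found there by numerical search. More recently, \citet{thommes} computed the Jacobian of the dynamics in closed form and studied how learning rates and preconditioners affect local stability.

The original proof follows the scheme that \citet{lee} used for gradient descent and \citet{mrs} used for smooth games. It obtains smoothness from the implicit function theorem and shows that the update is a diffeomorphism near the equilibrium. It then cites the center-stable manifold theorem \citep[Theorem~III.7]{shub} and pulls the manifold back along the iteration. Nearly all of the difficulty lies in the cited theorem. \citet{musat} work with Lipschitz graphs in place of a smooth manifold, which lets them treat varying step sizes, but these graphs must still be constructed by a graph transform on a function space.

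A lighter method is to compare two runs. \citet{jin} use it to show that the region where gradient descent stalls near a saddle is thin. The closest argument to ours that we know is in \citet[Section~10]{kuramoto}, which combines such a comparison with Fubini's theorem for analytic gradient flows. In both settings the Jacobian is symmetric. In a game it may have complex eigenvalues and Jordan blocks. The classical comparison for that case, the cone argument, splits the space into invariant subspaces, builds an adapted norm on each, and estimates the two components separately \citep[Section~6.2]{katok}. The resulting local null set then has to be pulled back.

\paragraph{Contributions.} We shorten both halves of the comparison method. One Lyapunov equation, solvable because a linear map has finitely many eigenvalues, replaces the splitting, the norms, and the component estimates. We then apply Fubini's theorem directly to the initializations, so no null set is pulled back and no nonlinear map is inverted. The conclusion is global, and it includes runs that leave the neighborhood of the equilibrium and later return. We also correct the original theorem on one point: for unequal step sizes it is false without a further condition.

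The tools are classical. An indefinite solution of a shifted Lyapunov equation underlies Lyapunov's instability theorem \citep[see][Theorem~4.7]{khalil}. Lyapunov functions and quadratic forms on pairs of orbits appear in \citet{lewowicz} and \citet{zgliczynski}. That a Jacobian which is nonsingular almost everywhere suffices for global avoidance is also known \citep[Section~2.2]{musat}. Our contribution is the shorter proof assembled from these ideas, its extension to singular updates, and the exact examples.

\paragraph{Organization.} Section~\ref{sec:prelims} fixes the setting, and Section~\ref{sec:rational} observes that the update is a rational map. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:singular} treats certain large step sizes that the original proof excludes, and Appendix~\ref{app:facts} states the two facts about null sets that we use.

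\section{Preliminaries}
\label{sec:prelims}

An $N$--player LQ game has a state $z(t)\in\R^m$ that evolves by
\[
\textstyle z(t+1)=Az(t)+\sum_{i=1}^N B_iu_i(t),
\]
from a random initial state with second moment $\Sigma_0=\mathbb{E}[z(0)z(0)^T]$. Player $i$ chooses a feedback $u_i(t)=-K_iz(t)$, with $K_i\in\R^{d_i\times m}$, and pays
\[
\textstyle f_i(K_1,\ldots,K_N)=\mathbb{E}\sum_{t=0}^\infty\big(z(t)^TQ_iz(t)+u_i(t)^TR_iu_i(t)\big).
\]
We keep the standing hypotheses of \citet{mrjs}.

\begin{assumption}
\label{ass}
The matrices $\Sigma_0$, $Q_i$, and $R_i$ are positive definite, and some pair $(A,B_i)$ is stabilizable.
\end{assumption}

Regard $x=(K_1,\ldots,K_N)$ as a point of $\R^{md}$, where $d=\sum_id_i$, and put $\bar A=A-\sum_iB_iK_i$. Write $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The costs are finite exactly on the open set $\cS=\{x:\rho(\bar A)<1\}$ of stabilizing policies. On this set let $\omega=(D_1f_1,\ldots,D_Nf_N)$, where $D_i$ is the gradient with respect to $K_i$. Policy-gradient with step sizes $\gamma_i>0$ iterates the map
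\[
g(x)=x-\Gamma\omega(x),\qquad \Gamma=\diag(\gamma_1I_{md_1},\ldots,\gamma_NI_{md_N}).
\]
A run that leaves $\cS$ stops and does not converge.

\begin{definition}
A policy $x^*\in\cS$ is a \emph{Nash equilibrium} if no player $i$ can lower $f_i$ by changing $K_i$ alone. It is a \emph{saddle point} if, for some $0<\ell<md$, the Jacobian $D\omega(x^*)$ has $\ell$ eigenvalues with negative real part and $md-\ell$ with positive real part.
\end{definition}

Since $\cS$ is open, each player's gradient vanishes at a Nash equilibrium. Hence $g(x^*)=x^*$.

\section{Analyzing the Policy-Gradient Update}
\label{sec:rational}

We need only one property of LQ games. Call a function \emph{rational} on an open set if it is a quotient of polynomials whose denominator has no zero there. Such functions are smooth, and they are closed under sums, products, derivatives, and composition. Let $\cS_n$ be the set of $x$ for which $x,g(x),\ldots,g^n(x)$ all lie in $\cS$.

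\begin{proposition}
\label{prop:rational}
For each $n$, the set $\cS_n$ is open and the entries of $g^n$ are rational on it.
\end{proposition}

\begin{proof}
On $\cS$ we have
\begin{equation}
\label{eq:cost}
f_i=\tr\big((Q_i+K_i^TR_iK_i)\Sigma_K\big),\qquad \Sigma_K=\textstyle\sum_{t\ge0}\bar A^t\Sigma_0(\bar A^T)^t.
\end{equation}
Summing the geometric series gives $\vect\Sigma_K=(I-\bar A\otimes\bar A)^{-1}\vect\Sigma_0$. By Cramer's rule each $f_i$ is rational on $\cS$, and therefore so is $g$. The claim follows by induction on $n$.
\end{proof}

\section{Proving That Policy-Gradient Avoids Nash}
\label{sec:main}

We state the result in terms of the linearized update
\[
M=Dg(x^*)=I-\Gamma D\omega(x^*).
\]
\citet{mrjs} take $\gamma_i<1/L$, where $L$ bounds $\|D\omega\|$ near $x^*$. For such step sizes $\|I-M\|<1$, so $M$ is invertible and the proof below does not need Appendix~\ref{app:singular}.

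\begin{theorem}
\label{thm:main}
Let $x^*$ be a Nash equilibrium of an $N$--player LQ game satisfying Assumption~\ref{ass}. Suppose that either
\begin{enumerate}
\item[(a)] $x^*$ is a saddle point and the players use a common step size $\gamma>0$; or, more generally,
\item[(b)] the step sizes $\gamma_1,\ldots,\gamma_N$ are such that $\rho(M)>1$.
\end{enumerate}
Then there is an open ball $U$ around $x^*$ such that the initializations in $\cS$ whose runs eventually remain in $U$ form a set of measure zero. In particular, policy-gradient converges to $x^*$ only from a set of measure zero.
\end{theorem}

\begin{proof}
If $\Re\lambda<0$ then $|1-\gamma\lambda|>1$, so (a) implies (b). Fix a complex vector $w\ne0$ with $Mw=\mu w$ and $|\mu|>1$. We (i) construct a quadratic form $q$ that takes a positive value, (ii) show that $q\le0$ on the difference of two runs that stay near $x^*$, and (iii) deduce that such runs start in a null set.

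\paragraph{(i) A quadratic form.} The linear map $H\mapsto M^THM$ on real symmetric matrices has finitely many eigenvalues. Choose $c\in(1,|\mu|^2)$ that is not one of them. Then the Lyapunov equation
\begin{equation}
\label{eq:lyap}
M^THM-cH=I
\end{equation}
has a real symmetric solution $H$. Put $q(v)=v^THv$. Multiplying \eqref{eq:lyap} by $\bar w^T$ on the left and by $w$ on the right gives
\[
(|\mu|^2-c)\big(q(\Re w)+q(\Im w)\big)=\|w\|^2>0.
\]
Hence $q(v)>0$ for some real vector $v$.

\paragraph{(ii) Comparing two runs.} By \eqref{eq:lyap} and continuity, there is a $\delta>0$ such that
\begin{equation}
\label{eq:robust}
X^THX\succeq cH\qquad\text{whenever }\|X-M\|\le\delta.
\end{equation}
Let $U\subset\cS$ be an open ball around $x^*$ on which $\|Dg-M\|\le\delta$. For $x,y\in U$ we have $g(y)-g(x)=X(y-x)$, where $X=\int_0^1Dg(x+t(y-x))\,dt$ is within $\delta$ of $M$. Therefore
\[
q\big(g(y)-g(x)\big)\ge c\,q(y-x)\qquad\text{for all }x,y\in U.
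\]
Let $W_n=\bigcap_{k\ge n}\{x\in\cS_k:g^k(x)\in U\}$ be the Borel set of initializations whose runs stay in $U$ from step $n$ on. For $x,y\in W_n$, applying the last inequality $k$ times gives
\[
q\big(g^n(y)-g^n(x)\big)\le c^{-k}\,q\big(g^{n+k}(y)-g^{n+k}(x)\big).
\]
The right side tends to zero as $k\to\infty$, because $c>1$ and $U$ is bounded. Thus
\begin{equation}
\label{eq:pair}
q\big(g^n(y)-g^n(x)\big)\le0\qquad\text{for all }x,y\in W_n.
\end{equation}

\paragraph{(iii) Each $W_n$ has measure zero.} For a vector $u\ne0$, consider the Borel set
\[
W_{n,u}=\{x\in W_n: q(Dg^n(x)u)>0\}.
\]
If $x\in W_{n,u}$, then for all small $t\ne0$,
\[
q\big(g^n(x+tu)-g^n(x)\big)=t^2q(Dg^n(x)u)+o(t^2)>0,
\]
so $x+tu\notin W_n$ by \eqref{eq:pair}. Every line parallel to $u$ therefore meets $W_{n,u}$ in a set of isolated points, which is countable. By Fubini's theorem, $W_{n,u}$ is null.

If $x\in W_n$ and $Dg^n(x)$ is invertible, then $x\in W_{n,u}$ for every $u\in\mathbb{Q}^{md}$ close enough to $Dg^n(x)^{-1}v$. So $W_n$ is covered by countably many null sets together with the zero set of $\det Dg^n$. This determinant is rational on $\cS_n$ by Proposition~\ref{prop:rational}, and it equals $(\det M)^n$ at $x^*$. When $M$ is invertible, its zero set is therefore null, and so is $W_n$. For singular $M$, Appendix~\ref{app:singular} replaces this paragraph.

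The set in the statement is $\bigcup_nW_n$, so it has measure zero.
\end{proof}

The statement about random initialization follows at once.

\begin{corollary}
\label{cor:random}
In the setting of Theorem~\ref{thm:main}, draw the joint initial policy from any distribution on $\cS$ that has a density. Then policy-gradient converges to $x^*$ with probability zero, however tightly the distribution is concentrated around $x^*$.
\end{corollary}

\begin{remark}
\label{rem:steps}
The statement in \citet{mrjs} does not mention step sizes. Its proof allows unequal ones and asserts that the saddle property gives $M$ an eigenvalue outside the unit circle, which is condition~(b). Theorem~\ref{thm:main} thus covers every case in which that proof is valid. Besides case~(a), the assertion holds for all step sizes when $\ell$ is odd, since then $\det(\Gamma D\omega(x^*))<0$ and $\Gamma D\omega(x^*)$ has a negative eigenvalue. In general, both the assertion and the conclusion can fail for arbitrarily small unequal step sizes, as Proposition~\ref{prop:three} shows.
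\end{remark}

\section{Constructing Exact Counterexamples}
\label{sec:examples}

We now show, without numerical search, that saddle equilibria exist and that unequal step sizes require a condition such as~(b). One family of games serves both purposes.

\subsection{A family of games}

Let $m=N\ge2$ and $d_i=1$. Write $e_i$ for the standard basis vectors, read indices modulo $N$, and set
\begin{equation}
\label{eq:family}
A=0,\quad B_i=e_i,\quad \Sigma_0=I,\quad R_i=\tfrac14,\quad
z^TQ_iz=\big(\tfrac12z_i+3z_{i+1}\big)^2+\textstyle\sum_{j\ne i}z_j^2.
\end{equation}
Assumption~\ref{ass} holds. The cost at time zero already gives $f_i\ge\tr Q_i=f_i(0)$, so $x^*=0$ is a Nash equilibrium. It even minimizes all the players' costs at once.

Let $K$ be the matrix with rows $K_i$. Then $\bar A=-K$, and \eqref{eq:cost} gives the Taylor expansion
\[
f_i=\tr Q_i+\tfrac14\|K_i\|^2+\tr(K^TQ_iK)+O(\|K\|^4).
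\]
The $i$th row of $Q_i$ is $\frac14e_i^T+\frac32e_{i+1}^T$, so $D_if_i=K_i+3K_{i+1}+O(\|K\|^3)$. Hence $D\omega(0)$ is the map $K\mapsto GK$, where $G=I+3C$ and $C$ is the cyclic shift with rows $e_{i+1}^T$. Likewise, $\Gamma D\omega(0)$ is left multiplication by $\diag(\gamma_1,\ldots,\gamma_N)G$. Left multiplication by a matrix has the eigenvalues of that matrix, each repeated $N$ times.

\subsection{Results}

\begin{proposition}
\label{prop:two}
For $N=2$, the equilibrium $x^*=0$ of \eqref{eq:family} is a saddle point. For all $\gamma_1,\gamma_2>0$, policy-gradient converges to it only from a set of measure zero.
\end{proposition}

\begin{proof}
The eigenvalues of $G$ are $4$ and $-2$. The matrix $\diag(\gamma_1,\gamma_2)G$ has determinant $-8\gamma_1\gamma_2<0$, so it has a negative eigenvalue. Thus $\rho(M)>1$, and Theorem~\ref{thm:main} applies.
\end{proof}

Learning rates are known to affect stability in games \citep[see][Section~IV]{thommes}. The next result gives an exact instance that satisfies all the hypotheses of the original theorem.

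\begin{proposition}
\label{prop:three}
For $N=3$, the equilibrium $x^*=0$ of \eqref{eq:family} is a saddle point. Nevertheless, for every $0<\varepsilon<1/27$, policy-gradient with step sizes $(\varepsilon,\varepsilon,27\varepsilon)$ converges to $x^*$ from every point of a neighborhood of $x^*$.
\end{proposition}

\begin{proof}
The eigenvalues of $G$ are $4$ and $-\frac12\pm\frac{3\sqrt3}{2}\mathrm{i}$, so $x^*$ is a saddle point. The characteristic polynomial of $\diag(1,1,27)G$ is
\[
(s-1)^2(s-27)-729=(s-28)(s^2-s+27).
\]
The eigenvalues $1-\varepsilon s$ of $M$ therefore have squared modulus $(1-28\varepsilon)^2$ or $1-\varepsilon+27\varepsilon^2$. Both are less than one, so $\|M^k\|<1$ for some $k$. Then $g^k$ is a contraction of a small ball around $x^*$. Since $g$ is continuous and fixes $x^*$, every run that starts in this ball converges to $x^*$.
\end{proof}

\section{Discussion}
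\label{sec:discussion}

The avoidance theorem asks only for the measure of the set of converging initializations. The center-stable manifold theorem also describes the shape of that set, which takes much more work. Inequality~\eqref{eq:pair} is enough to determine the measure, and it comes from a single linear equation. The LQ structure enters only through Proposition~\ref{prop:rational}, so the proof applies to any rational update at a fixed point with $\rho(M)>1$.

For given step sizes, the relevant quantity is $\rho(M)$. The equilibrium is almost surely avoided if $\rho(M)>1$, and it attracts a neighborhood if $\rho(M)<1$. We make no claim when $\rho(M)=1$. Nor do we determine where the avoiding runs go. Our results allow them to reach another equilibrium, to leave $\cS$, or to approach cycles like those observed by \citet{mrjs}.

\appendix

\section{Proof for Singular Updates}
\label{app:singular}

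We show that each $W_n$ is null without assuming that $M$ is invertible. Parts (i) and (ii) of the proof of Theorem~\ref{thm:main}, and the proof that the sets $W_{n,u}$ are null, did not use invertibility.

Let $r_n$ be the largest rank of $Dg^n$ on $\cS_n$. It is positive because $Dg^n(x^*)=M^n\ne0$, and it is nonincreasing in $n$ by the chain rule. So it equals a constant $r$ for all large $n$. Since the sets $W_n$ increase with $n$, it suffices to treat such $n$.

Some $r\times r$ minor of $Dg^{2n}$ is a rational function that is not identically zero on $\cS_{2n}$. Hence $\rank Dg^{2n}(x)=r$ for all $x\in W_n$ outside a null set. Take such an $x$ and put $y=g^n(x)$. Since
\[
Dg^{2n}(x)=Dg^n(y)\,Dg^n(x)\qquad\text{and}\qquad\rank Dg^n(y)\le r,
\]
the matrices $Dg^{2n}(x)$ and $Dg^n(y)$ have the same range. Choose $u$ with $Dg^{2n}(x)u=Dg^n(y)v$, where $v$ is the vector from part~(i).

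The run from $y$ stays in $U$, so $Dg^n(y)$ is a product of $n$ matrices within $\delta$ of $M$. By \eqref{eq:robust},
\[
q\big(Dg^{2n}(x)u\big)=q\big(Dg^n(y)v\big)\ge c^nq(v)>0.
\]
The left side remains positive when $u$ is replaced by a nearby $u'\in\mathbb{Q}^{md}$, so $x\in W_{2n,u'}$. Thus $W_n$ is covered by countably many null sets. \qed

\section{Standard Facts About Null Sets}
\label{app:facts}

Beyond linear algebra and calculus, we use two consequences of Fubini's theorem.
\begin{enumerate}
\item A Borel subset of $\R^p$ that meets every line parallel to a fixed nonzero vector in a countable set has Lebesgue measure zero.
\item The zero set of a nonzero polynomial on $\R^p$ has Lebesgue measure zero. Hence so does the zero set of a rational function that is not identically zero.
\end{enumerate}
The second follows by induction on $p$. For almost every choice of the first $p-1$ coordinates, the polynomial in the last coordinate is nonzero and has finitely many roots.

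\end{document}
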